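\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Worst-Case Price of Following Precedent:\\ A Sharp Threshold for Explainable Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-driven explainable optimization, a solution is justified by its resemblance to the solutions used on the $k$ most similar past instances. Experiments by Aigner et al.\ suggest that this costs little. We determine how far their observation can be turned into a guarantee when every explained solution is stored as a new precedent. We study their shortest path model under favorable conditions: all initial precedents are optimal, and the edge costs stay arbitrarily close to the fixed edge lengths by which paths are compared. Only the vanishing cost fluctuations are adversarial. For $k\le3$ there is no loss in this limit. For every $k\ge4$, the worst-case cost ratio after $T$ decisions has a threshold where the weight $\alpha$ of the nominal objective equals $k/(k+1)$. Above the threshold, the ratio converges to $(\alpha+k(1-\alpha))/(\alpha-k(1-\alpha))$, a bound that even arbitrary precedents satisfy. At the threshold it is $\Theta(T)$, and below it is $2^{\Theta(T)}$. The lower bounds hold in directed acyclic graphs, with unique neighbors and a unique optimum in every step.
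\end{abstract}

\section{Introduction}

\subsection{Motivation}

People accept a decision more readily if it agrees with what was done before in comparable cases. \citet{aigner2024} turn this into an optimization model. They minimize a weighted sum of the cost of a solution and its distances to the solutions of similar historic instances. For shortest paths in a road network of Chicago, with five precedents per decision, they reach the best explainability value at an average extra cost below $3\%$.

Those experiments evaluate single decisions against a fixed data set. But the data are meant to record what was implemented, whether or not it was optimal. Once the model is in use, its outputs become the precedents of later decisions. It is thus natural to ask whether the price of explainability remains small over time.

A high price would be no surprise if the initial data were poor, or if costs changed so much that the precedents became outdated. We exclude both causes. Every initial precedent is optimal, all instances are almost identical, and the model is solved exactly. We show that its solutions can still become exponentially more expensive than the optimum.

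\subsection{Our Contributions}

Section~\ref{sec:lit} discusses earlier work. In Section~\ref{sec:model} we define $R(T)$, the worst ratio between the cost of an explained path and the optimum within $T$ decisions. Here the initial data are optimal, and the costs fluctuate adversarially, by a vanishing amount, around the edge lengths that define the distance between paths. Let $k$ be the number of precedents per decision and $\alpha\in(0,1)$ the weight of the nominal objective. Put
\begin{equation}\label{eq:theta}
\theta=\frac{2k(1-\alpha)}{\alpha+k(1-\alpha)}\in(0,2).
\end{equation}
Our main result is that for all fixed $k\ge4$ and $\alpha$, as $T\to\infty$,
\[
R(T)=\begin{cases}
\dfrac1{1-\theta}-o(1)&\text{if }\alpha>k/(k+1),\text{ i.e., }\theta<1,\\[2mm]
\Theta(T)&\text{if }\alpha=k/(k+1),\text{ i.e., }\theta=1,\\[1mm]
2^{\Theta(T)}&\text{if }\alpha<k/(k+1),\text{ i.e., }\theta>1.
\end{cases}
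\]
The upper bounds are short and appear in Section~\ref{sec:disc}. There we also show that the effect needs both feedback and a fourth precedent: $R(1)\le4/(4-\theta)<2$ for all $k$, and $R(T)=1$ for $k\le3$. Most of the work lies in the lower bounds of Section~\ref{sec:lower}. For $\theta<1$ they use planar acyclic graphs. For $\theta\ge1$ they use acyclic graphs of size $O(T)$ and a number of initial records that depends only on $k$. Section~\ref{sec:concl} lists open questions.

The bound $1/(1-\theta)$ holds whatever paths the data contain. In the worst case, optimal initial data therefore give no long-run advantage over arbitrary data. For the value $k=5$ used by \citet{aigner2024}, the threshold is $\alpha=5/6$. With $\alpha=0.9$, for example, we have $R(1)<1.22$, while $R(T)$ tends to $3.5$.

\section{Related Literature}\label{sec:lit}

\paragraph{Explainability in Optimization.}
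The closest work is that of \citet{aigner2024}, who introduce the model, study its complexity, and measure its price empirically. \citet{aigner2025} address the selection of instance features for it. We are not aware of published worst-case bounds on its price. Such bounds are known for explainable clustering \citep{dasgupta2020}, where explanations are decision trees and there is no feedback.

\paragraph{Feedback Loops.}
Systems that learn from the consequences of their own decisions can deteriorate, as shown for revenue management \citep{cooper2006} and predictive policing \citep{ensign2018}. Performative prediction \citep{perdomo2020} is a general model of this, and \citet{catalan2026} quantifies the resulting loss in decision-focused learning. In these works, decisions influence the demand or the observations. In our setting they influence neither, and the true costs are always known. Our adversary resembles the litigator of \citet{dutz2025}, who selects cases to steer a court that learns from precedent.

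\paragraph{Conformity and Biased Path Choice.}
In discrete preference games, agents weigh their own preference against the distance to the choices of their neighbors \citep{chierichetti2018,fanelli2020}. A threshold at equal weights is familiar there, and $\theta=1$ is its analogue. The unbounded inefficiency in those games is witnessed by a poor equilibrium. Our task is to reach poor solutions from optimal ones, and to determine how fast this can happen. \citet{kleinberg2014} obtain exponential cost ratios for a present-biased agent in a fan-shaped graph, and \citet{gravin2016} identify constant, linear and exponential regimes for a varying bias. Their mechanism is replanning during a single trip, but our last construction shares their use of geometrically growing exit costs. We also borrow the network of \citet{braess1968} and, in Theorem~\ref{th:one}, the standard argument for the price of anarchy with affine costs \citep{roughgarden2002,correa2004}.

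\section{A Model for Repeated Explainable Decisions}\label{sec:model}

\subsection{The Framework}

Let $G=(V,E)$ be a directed graph with terminals $s,t$ and lengths $l_e>0$. Paths are simple and are identified with their edge sets. We write $l(X)=\sum_{e\in X}l_e$, and $\OPT$ for the length of a shortest $s$-$t$ path. The distance between two paths is $d(X,Y)=l(X\triangle Y)$. We allow parallel edges, which can be removed by subdivision.

An instance is a positive cost vector $\pmb c$, and a \emph{record} is an instance together with an $s$-$t$ path. Given a new instance $\pmb c$, let $(\pmb c^1,P^1),\dots,(\pmb c^k,P^k)$ be the $k$ records nearest to it in Euclidean distance. A \emph{decision} \emph{cites} these records and returns an $s$-$t$ path $X$ that solves
\begin{equation}\label{eq:ws}
\min_X\ \alpha\,c(X)+(1-\alpha)\sum_{i=1}^k\tilde\lambda_i\,d(X,P^i),
\qquad \tilde\lambda_i=\frac1{1+\beta\|\pmb c-\pmb c^i\|}. \tag{WS}
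\end{equation}
Here $\beta\ge0$ is fixed, and our results hold for each of its values. This is the shortest path model of \citet{aigner2024} with all edges as features and all confidence scores equal to one. Their experiments use $k=5$ and $\beta=1$. The \emph{ratio} of the decision is $c(X)/\min_Yc(Y)$.

A \emph{run} starts with at least $k$ initial records, in each of which the path is optimal for its instance. It then makes a sequence of decisions and stores each pair $(\pmb c,X)$ as a new record. It is a \emph{$\delta$-run} if all its instances, including the initial ones, satisfy $|c_e-l_e|\le\delta l_e$ for all $e$. It is \emph{unambiguous} if all optimal paths and all sets of $k$ nearest records in it are unique.

We let $R(T)$ be the supremum of all $\rho$ with the following property: there is a graph with lengths on which, for every $\delta>0$, some $\delta$-run with at most $T$ decisions ends with ratio at least $\rho$. The graph is chosen before $\delta$, so the size of the fluctuations contributes nothing to $R(T)$.

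\subsection{The Limit of Small Fluctuations}

Set $\pmb c=\pmb l$ and $\tilde\lambda_i=1$ in \eqref{eq:ws}, and let $p_e$ be the fraction of $P^1,\dots,P^k$ that contain $e$. Since $d(X,P)=l(X)+l(P)-2l(X\cap P)$, the objective equals, up to a positive factor and an additive constant, the \emph{weight}
\[
w(X)=\sum_{e\in X}l_e(1-\theta p_e),
\]
with $\theta$ as in \eqref{eq:theta}. We call $e$ \emph{unused} if $p_e=0$. The weight of an unused edge is its length.

We say that $X$ \emph{follows from} $P^1,\dots,P^k$ if it minimizes $w$. A \emph{derivation} is a sequence of $s$-$t$ paths $X_1,\dots,X_M$ in which each member is either a shortest path, called a \emph{seed}, or cites $k$ earlier members from which it follows. A member may be cited repeatedly. The derivation has \emph{span} $B$ if each member cites only among the $B$ preceding ones. A path is \emph{derivable} if it occurs in a derivation.

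On a fixed graph there are finitely many paths and $k$-tuples of paths, and strict inequalities survive small perturbations. Hence, for small enough $\delta$, the paths of every $\delta$-run form a derivation whose seeds are the initial paths. Lemma~\ref{lem:real} below provides a converse.

\begin{example}\label{ex:braess}
Let $k=5$ and $\alpha=1/2$, so that $\theta=5/3$. Take edges $su$ and $vt$ of length $10$, bundles of parallel edges $ut$ and $sv$ of length $10$, and an edge $uv$ of length $3$. Two precedents use $su$ and different edges $ut$. Three use different edges $sv$ and then $vt$. All five are shortest paths, and their weights are $10$ and $20/3$, respectively. The path $s,u,v,t$ has weight $19/3$. It is selected, although it is $15\%$ longer than each path that explains it.
\end{example}

\section{Model Discussion}\label{sec:disc}

We begin with the guarantees that the model does provide.

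\begin{theorem}\label{th:upper}
If $|c_e-l_e|\le\delta l_e$ for all $e$, then for arbitrary paths $P^1,\dots,P^k$ every solution $X$ of \eqref{eq:ws} satisfies
\[
(1-\delta)\,l(X)\le(1+\delta)\,\OPT+\theta\max_i l(X\cap P^i).
\]
In particular, $l(X)\le\frac{1+\delta}{1-\theta-\delta}\OPT$ if $\theta+\delta<1$. For all $\theta$, we have $R(T)\le1+\theta+\dots+\theta^T$.
\end{theorem}
\begin{proof}
Let $\Lambda=\sum_i\tilde\lambda_i\le k$ and $A=\alpha+(1-\alpha)\Lambda$. Up to a constant, the objective is
\[
\alpha c(X)+(1-\alpha)\Lambda\, l(X)-2(1-\alpha)\sum_i\tilde\lambda_i\,l(X\cap P^i).
\]
This is at least $A(1-\delta)l(X)-2(1-\alpha)\Lambda\max_il(X\cap P^i)$. At a shortest path it is at most $A(1+\delta)\OPT$. As $2(1-\alpha)\Lambda/A\le\theta$, the first inequality follows. Bounding the maximum by $l(X)$ gives the second. In a derivation we obtain $l(X)\le\OPT+\theta\max_il(P^i)$, and induction gives the bound on $R(T)$.
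\end{proof}

A decision that cites only optimal paths has a much better guarantee.

\begin{theorem}\label{th:one}
If $X$ follows from $k$ shortest paths, then $l(X)\le\frac4{4-\theta}\OPT$. Hence $R(1)\le\frac4{4-\theta}$.
\end{theorem}
\begin{proof}
The average weight of the cited paths is $\OPT-\theta\sum_el_ep_e^2$, and $w(X)$ is no larger. Therefore $l(X)\le\OPT+\theta\sum_{e\in X}l_ep_e(1-p_e)\le\OPT+\theta\,l(X)/4$.
\end{proof}

With at most three precedents, the loss of Example~\ref{ex:braess} cannot occur at all.

\begin{theorem}\label{th:three}
If $k\le3$, every derivable path is a shortest path. Hence $R(T)=1$ for all $T\ge1$.
\end{theorem}
\begin{proof}
Let $X$ follow from shortest paths $P^1,\dots,P^k$, and let $\pi$ denote distance from $s$. An edge $e=uv$ \emph{covers} the levels $h\in[\pi(u),\pi(v))$, a set of measure at most $l_e$. Every $s$-$t$ path covers $[0,\OPT)$. A shortest path covers each of these levels exactly once, and each of its edges $e$ covers measure $l_e$. Let $m(h)$ be the largest $p_e$ among the edges covering $h$.

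Call $e$ a majority edge if $p_e>1/2$. Any two majority edges lie on a common $P^i$, so they cover disjoint intervals. Sort them by level, and connect consecutive ones, as well as $s$ and $t$, by subpaths of the $P^i$. This gives a shortest path $Q$; if there is no majority edge, take $Q=P^1$. Since $k\le3$, all other edges of the $P^i$ have $p_e=1/k$. Thus $Q$ attains $m(h)$ at every level, and $w(Q)=\int_0^{\OPT}(1-\theta m(h))\,dh$.

Assign each level in $[0,\OPT)$ to an edge of $X$ that covers it, preferring a majority edge. Let $a_e\le l_e$ be the measure assigned to $e$. Majority edges of $X$ have $a_e=l_e$, so
\[
w(X)=\sum_{e\in X}a_e(1-\theta p_e)+\sum_{e\in X}(l_e-a_e)(1-\theta p_e)\ge w(Q)+\Bigl(1-\frac\theta2\Bigr)\bigl(l(X)-\OPT\bigr).
\]
As $w(X)\le w(Q)$ and $\theta<2$, the path $X$ is shortest.
\end{proof}

A derivation may choose its citations and break ties freely, whereas a run may not. We next show that arbitrarily small fluctuations give the adversary both powers.

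\begin{lemma}\label{lem:real}
Let $X_1,\dots,X_M$ be a derivation in $G$ with span $B$ and $N$ seeds, where $X_M$ is not a seed, and let $\rho<l(X_M)/\OPT$. After prepending a path of three edges to $G$ and rescaling the lengths, the following holds. For every $\delta>0$ there is an unambiguous $\delta$-run with $kN$ initial records and at most $C(k,B)\,M$ decisions that ends with ratio at least $\rho$. The constant $C(k,B)$ depends only on $k$ and $B$.
\end{lemma}
\begin{proof}
If $X$ follows from a tuple, it still does so after an entry $P$ is replaced by $X$. Indeed, $d(Y,X)-d(X,X)\ge d(Y,P)-d(X,P)$ for every competitor $Y$. Also, a shortest path follows from $k$ copies of itself. Hence every $X_i$ follows from $k$ copies of itself.

\emph{Positions.} We first give each record a position in $\mathbb R^3$ and an intended path. Let $z_j=(j,0,0)$. Fix $k(B+1)$ distinct half-planes bounded by the first axis, indexed by a residue modulo $B+1$ and a number $r\in\{1,\dots,k\}$. If the $r$-th citation of $X_j$ is $X_i$, take the semicircle with diameter $z_iz_j$ in the half-plane $(j\bmod(B+1),r)$. Its part from $z_i$ to the point at distance $1/4$ from $z_j$ is called an \emph{arc}. We give the label $i$ to this arc and to the point $z_i$.

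An arc meets the axis only at its start. Two arcs in the same half-plane are disjoint, because their targets differ by more than $B$. So objects with different labels are disjoint. Up to translation, only finitely many pairs of objects at distance below one can occur. Hence objects with different labels have distance at least some $\tau>0$ that depends only on $k$ and $B$.

For each seed $X_i$, place $k$ initial records with path $X_i$ at $z_i$. Treat the other indices $j$ in increasing order. Walk along each of the $k$ arcs toward $z_j$ in steps of length at most $\tau/2$. Make $k$ decisions at each intermediate stop and a single decision at the end of the arc. On an arc with label $i$, the intended path is $X_i$. Then make $k$ decisions at $z_j$ with intended path $X_j$. This takes $O(k^2B/\tau)$ decisions for each $j$.

At a stop on an arc with label $i$, the preceding stop supplies $k$ records within distance $\tau/2$. Records with other labels have distance at least $\tau$. So the $k$ nearest records all carry $X_i$. For a decision at $z_j$, the only records within distance $1/4$ are the $k$ arc ends and the earlier decisions at $z_j$. It thus cites the tuple prescribed for $X_j$, possibly with some entries replaced by $X_j$. In all cases, the intended path follows from the cited paths. These conclusions rest on strict inequalities between distances. We can therefore perturb the positions so that all pairwise distances are distinct.

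\emph{Costs.} Prepend three edges in series, short enough that the length ratio of $X_M$ still exceeds $\rho$. All paths use these edges. For a record with position $y$ and intended path $X$, let the vector $\pmb u$ equal $y$ on the three new edges, $-\kappa$ on the edges of $X$ in $G$, and $0$ elsewhere. Fix $\kappa>0$ so small that the distances between the vectors $\pmb u$ are ordered like those between the positions. Let $D$ be the largest distance between two vectors $\pmb u$.

We use the lengths $\mu\pmb l$ and the instances $\mu(\pmb l+\zeta\pmb u)$, with $\mu,\zeta>0$. The nearest records are then the ones found above, and $0\le1-\tilde\lambda_i\le\beta\mu\zeta D$. Every path $Y\ne X$ misses an edge of $X$. As $X$ follows from the cited paths, the value of $Y$ in \eqref{eq:ws} exceeds that of $X$ by at least
\[
\mu\zeta\bigl(\alpha\kappa-k\beta\mu D\,l(E)\bigr).
\]
Fix $\mu$ so that the bracket is positive. This choice does not depend on $\zeta$. Every decision now has its intended path as unique solution, and every initial path is the unique optimum of its instance. For small enough $\zeta$ we obtain a $\delta$-run whose last ratio exceeds $\rho$.
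\end{proof}

The proof also applies if only the costs of the three new edges serve as instance features. Moreover, the final state persists. If the last instance is repeated, it cites only copies of $X_M$ and receives $X_M$ every time.

\section{Worst-Case Instances}\label{sec:lower}

By Lemma~\ref{lem:real}, it remains to construct derivations that end in long paths. Throughout this section, $k\ge4$.

\subsection{The Exact Price above the Threshold}

Example~\ref{ex:braess} produces only a small loss. We accumulate such losses by substituting the construction into itself.

\begin{theorem}\label{th:bounded}
If $k\ge4$ and $\theta<1$, then $\lim_{T\to\infty}R(T)=1/(1-\theta)$. The limit is approached by unambiguous runs on planar acyclic graphs.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Call $\sigma$ \emph{attainable} if some planar acyclic graph, with $s$ and $t$ on the outer face, has a derivable path of length $\sigma\cdot\OPT$. A single edge attains $\sigma=1$. We claim that
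\[
\sigma\text{ attainable and }0<\varepsilon<\min\{\theta/k,\ 1-(1-\theta)\sigma\}
\quad\Longrightarrow\quad\sigma+\varepsilon/2\text{ attainable}.
\]
If the supremum of the attainable values were below $1/(1-\theta)$, a single $\varepsilon$ would work for all of them, a contradiction. So the claim and Lemma~\ref{lem:real} prove the theorem.

Let $H$ attain $\sigma$ with a derivable path $Z$, scaled so that its shortest paths have length one. Choose $n$ with $n(1-\theta)\sigma+1+\varepsilon n\le n$. Join $s$ to $u$, and $v$ to $t$, each by a \emph{chain} of $n$ copies of $H$ in series. Add an edge $uv$ of length $\varepsilon n$. Add $k$ parallel edges $ut$ and $k$ parallel edges $sv$ of length $n$, called \emph{bypasses}. The resulting graph is planar and acyclic, has $s$ and $t$ on the outer face, and satisfies $\OPT=2n$. An $s$-$t$ path either uses one bypass or is a \emph{main} path $\langle Y_1,\dots,Y_{2n}\rangle$, which consists of $uv$ and a path $Y_i$ through each copy of $H$.

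First let all $Y_i$ be shortest in $H$. Cite two seeds that take $Y_1,\dots,Y_n$ and different bypasses $ut$. Cite $k-2\ge2$ seeds that take different bypasses $sv$ and then $Y_{n+1},\dots,Y_{2n}$. In copy $i$, the path $Y_i$ is lightest, since it is shortest and contains all used edges. The lightest way through either chain has weight at most $n(1-2\theta/k)$. Every bypass has weight at least $n(1-\theta/k)$. As $\varepsilon<\theta/k$, the main path $\langle Y_1,\dots,Y_{2n}\rangle$ follows from these seeds.

We now show by induction on $j$ that $\langle Z,\dots,Z,Y_{j+1},\dots,Y_{2n}\rangle$ is derivable for all shortest paths $Y_{j+1},\dots,Y_{2n}$ of $H$. The case $j=0$ was just treated. For the step from $j-1$ to $j$, fix the paths in all copies other than the $j$-th, and replay the derivation of $Z$ in copy $j$. By induction, the main paths corresponding to its seeds are derivable.

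Consider any later step of the replay, with candidate $X$. It is lightest in copy $j$ by construction. It is lightest in every other copy because a derivable path follows from $k$ copies of itself. So $X$ is a lightest main path. Its weight in copy $j$ is at most one, by comparison with a shortest path of $H$. In each other copy its weight is at most $(1-\theta)\sigma$. Thus its part in either chain, together with $uv$, weighs at most $n$. Bypasses are now unused and weigh $n$, so no path with a bypass is lighter than $X$.

For $j=2n$ we obtain a derivable path of length $2n\sigma+\varepsilon n$, which proves the claim.
\end{proof}

\subsection{Linear and Exponential Growth}

For $\theta\ge1$, an edge shared by all cited paths has nonpositive weight. To exploit this at a steady rate, we build a family of paths that reproduces itself in a bounded number of steps. Each reproduction lengthens the common prefix of the family by one edge. If $\theta>1$, the negative weight of that edge allows the next family to be larger by a constant factor.

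\begin{theorem}\label{th:growth}
For every $k\ge4$ there is a constant $C$ such that the following holds. Let $1\le\theta<2$ and $q=1+(\theta-1)/25$. Then for all integers $L\ge1$,
\[
R(CL)\ \ge\ q^L+L/40 .
\]
The bound is approached by unambiguous runs with $O(k^5)$ initial records on acyclic graphs with $O(k^2L)$ edges.
\end{theorem}

Together with Theorem~\ref{th:upper}, this gives $R(T)=\Theta(T)$ for $\theta=1$ and $R(T)=2^{\Theta(T)}$ for $\theta>1$.

\begin{proof}
\emph{The graph.} Note that $1\le q<1.04$. Besides $t$, there are vertices $s_n$, $a_{n,j}$ and $v_{n,j}$ for $0\le n\le L$ and $0\le j\le15k$. We call $n$ their \emph{layer} and put $s=s_0$. The edges are the following, for all indices for which both endpoints exist.
\begin{center}
\begin{tabular}{lll}
\toprule
type & edge & length divided by $q^n$\\
\midrule
entry & $s_n\to a_{n,j}$ and $a_{n,j}\to v_{n,j}$ & $10$ each\\
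exit & $v_{n,j}\to t$ & $20$\\
spine & $v_{n,j-1}\to v_{n,j}$ & $10/k$\\
link & $s_n\to s_{n+1}$ & $1$\\
rung & $a_{n+1,j}\to v_{n,5k}$ & $19-10q$\\
rung & $v_{n+1,j}\to v_{n,10k}$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Every edge other than a link is present in $k$ parallel copies. The path $v_{n,0},\dots,v_{n,15k}$ is called spine $n$. Links lead to higher layers and rungs to lower ones, and no vertex $s_n$ can be reached after leaving the links. So the graph is acyclic. We need three bounds on lengths.
\begin{itemize}
\item[(F1)] Every path from $v_{n,j}$ to $t$ has length at least $20q^n$. This follows by induction on $n$, because leaving the spine by a rung costs at least $22q^{n-1}\ge20q^n$ in total.
\item[(F2)] Every path from $a_{n,j}$ to $t$ has length at least $25q^n$. By (F1), it has length at least $30q^n$ or at least $(39-10q)q^{n-1}\ge25q^n$, depending on its first edge.
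\item[(F3)] Every path from $s_n$ to $v_{n,j}$ has length at least $20q^n$. If it reaches spine $n$ by two entry edges, or by a link, one entry edge and a rung, this part has length exactly $20q^n$. Otherwise it passes through $s_{n+1}$ and spine $n+1$, and downward induction applies.
\end{itemize}
An $s$-$t$ path that ends with an exit of layer $n$ passes through $s_n$, so its length is at least $40q^n$. Thus $\OPT=40$.

A \emph{route} is the vertex sequence of a path, and its \emph{variants} are the paths obtained by choosing among parallel copies. For $i\le j$, define the route
\[
P_n[i,j]=s_0,\dots,s_n,\ a_{n,i},\ v_{n,i},\dots,v_{n,j},\ t .
\]
The $(15k+1)k^3$ variants of the routes $P_0[j,j]$ have length $40$ and are our seeds. In \emph{stage} $n$, for $0\le n<L$, we derive all variants of all $P_{n+1}[j,j]$ from all variants of all $P_n[j,j]$.

\medskip
\emph{Paths that leave the links early.} In each step of stage $n$, the cited paths and the candidate $X$ begin with $s_0,\dots,s_n$ and visit no lower layer afterwards. We will check that the part of $X$ after $s_n$ weighs at most $25q^n$. Since $\theta-1=25(q-1)$, its part after $s_i$, for $i<n$, then weighs at most
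\[
(1-\theta)(q^i+\dots+q^{n-1})+25q^n=25q^i .
\]
A path that leaves the links at $s_i$ continues on unused edges, of weight at least $25q^i$ by (F2). It is therefore no lighter than $X$.

From now on we only compare paths from $s_n$ to $t$, and we divide all lengths by $q^n$. If such a path meets spine $n$, it does so in a single subpath, possibly a single vertex. We call this subpath its \emph{middle}, and the parts before and after it its \emph{head} and \emph{tail}. By (F3) and (F1), head and tail have length at least $20$.

\medskip
\emph{First part of the stage: acquiring the spine.} We derive all variants of $P_n[i,j]$ by induction on $j-i$. Let $X$ be such a variant with $i<j$. Cite
\begin{itemize}
\item two variants of $P_n[i,j-1]$ that agree with $X$ up to $v_{n,j-1}$ and use different copies of the exit, and
\item $k-2$ variants of $P_n[i+1,j]$ that use pairwise different copies of both entry edges and agree with $X$ from $v_{n,i+1}$ on.
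\end{itemize}
The entry edges of $X$ have $p_e=2/k$, and its exit has $p_e=(k-2)/k\ge2/k$. All its spine edges except the first and the last have $p_e=1$, and hence nonpositive weight. Every edge outside $X$ has $p_e\le1/k$, and the other copies of the edges of $X$ are unused. In particular,
\[
w(X)\le20(2-\theta)+20/k\le25 .
\]

Let $Y$ be a competitor. Suppose that it avoids spine $n$. Its first edge has nonnegative weight, as $2\theta/k<1$, and all its other edges are unused. It visits a vertex $a_{r,j'}$ with $r\ge n$, so $w(Y)\ge25$ by (F2).

Suppose now that $Y$ meets spine $n$. If it is a variant of the same route as $X$, it is no lighter edge by edge. Otherwise, its head or its tail differs from that of $X$ as a vertex sequence. Such a head or tail weighs at least $20(1-\theta/k)$. This exceeds the weight of the corresponding part of $X$ by at least $20\theta/k\ge20/k$. A head or tail with the same vertex sequence is no lighter than that of $X$. Finally, all spine edges of negative weight lie on $X$, and the spine edges of $X$ with positive weight contribute at most $20/k$. So the middle of $Y$ saves at most $20/k$. Hence $w(Y)\ge w(X)$.

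\medskip
\emph{Second part of the stage: exchanging the spine for the next layer.} Fix $j$ and consider the following routes, written from $s_n$ on:
\begin{align*}
Q_0&=s_n,\ a_{n,0},\ v_{n,0},\dots,v_{n,15k},\ t,\\
Q_1&=s_n,\ s_{n+1},\ a_{n+1,j},\ v_{n,5k},\dots,v_{n,15k},\ t,\\
Q_2&=s_n,\ s_{n+1},\ a_{n+1,j},\ v_{n+1,j},\ v_{n,10k},\dots,v_{n,15k},\ t,\\
Q_3&=s_n,\ s_{n+1},\ a_{n+1,j},\ v_{n+1,j},\ t.
\end{align*}
All variants of $Q_0=P_n[0,15k]$ have been derived, and $Q_3=P_{n+1}[j,j]$ is our goal. For $r=1,2,3$ in turn, let $X$ be a variant of $Q_r$. Cite $k$ variants of $Q_{r-1}$ that use the copies chosen by $X$ on the edges common to both routes, and pairwise different copies on all other edges. This is possible because none of these other edges is a link.

Call the common edges \emph{kept}. They have $p_e=1$ and nonpositive weight. The remaining edges of $X$ are unused, and their total length is
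\[
b_1=20,\qquad b_2=10q+2,\qquad b_3=20q,
\]
respectively. Thus $w(X)\le b_r\le20q<21$. An edge that is not kept has $p_e\le1/k$, so it weighs at least half its length. For a competitor $Y$, let $\bar w(Y)$ be the weight of its edges that are not kept. As $X$ contains all kept edges, it suffices to show that $\bar w(Y)\ge b_r$.

If $Y$ avoids spine $n$, it either takes a rung from some $a_{n,j'}$ and stays on unused edges, or it ends with an unused exit of a higher layer. Then $\bar w(Y)\ge25$ by (F2), or $\bar w(Y)\ge20q$. Otherwise, consider the section $S$ of spine $n$ from $v_{n,5k(r-1)}$ to $v_{n,5kr}$. It has length $50$ and no kept edge. One of three cases applies.
\begin{enumerate}
\item \emph{The middle of $Y$ traverses $S$.} Then $\bar w(Y)\ge25$.
\item \emph{The middle ends before the last vertex of $S$.} The tail is unused and contributes at least $20$. The last edge of the head is a rung or an entry edge of layer $n$. It is not kept and has length at least $2$. So $\bar w(Y)\ge21$.
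\item \emph{The middle begins after the first vertex of $S$.} If the head consists of two entry edges of layer $n$, they are unused and contribute $20$. This suffices for $r\le2$. For $r=3$, the tail has no kept edge and contributes at least $10$ more.

If the head instead ends with a rung, it ends at $v_{n,5k}$ or $v_{n,10k}$, so $r\le2$. For $r=1$, the whole head is unused and contributes at least $20$. For $r=2$, it ends with an unused rung of length $2$ from spine $n+1$. It reached that spine either by an unused entry edge of length $10q$, or by an unused path from $s_{n+1}$ through $s_{n+2}$, which has length at least $20q$ by (F3). So $\bar w(Y)\ge10q+2$.
\end{enumerate}
Hence $X$ follows from the cited paths, and stage $n$ is complete.

\medskip
\emph{Counting.} A stage involves $O(k^2)$ routes, each with at most $k^{15k+3}$ variants. So it adds at most $K$ paths, where $K$ depends only on $k$ and also bounds the number of seeds. It cites only paths of the same or the preceding stage, counting the seeds as a stage. The derivation thus has at most $2KL$ members and span $2K$. Its last member is a variant of some $P_L[j,j]$, of length
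\[
(1+q+\dots+q^{L-1})+40q^L\ \ge\ (L/40+q^L)\,\OPT .
\]
Lemma~\ref{lem:real} completes the proof.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

We have determined the worst-case behavior of explainable shortest paths when explained solutions become precedents, the initial data are optimal, and costs stay arbitrarily close to the edge lengths. With four or more precedents per decision, a guarantee that is uniform in time exists exactly when $\alpha>k/(k+1)$. The best such guarantee is the one that holds for arbitrary data. The results also indicate two safeguards for nearly constant costs: choosing $\alpha$ above the threshold, or citing only nominally optimal solutions.

Our instances are adversarial, and the constant $C$ in Theorem~\ref{th:growth} is very large. They do not contradict the experiments of \citet{aigner2024}. They show that a long-run guarantee needs assumptions beyond good initial data and similar instances. We do not know whether exponential growth is possible in planar graphs or with a single instance feature, nor whether the ratio can grow in this way for independently drawn instances. Theorem~\ref{th:three} also leaves open what happens for $k\le3$ when $\delta$ is fixed and the graph grows.

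\end{document}
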